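# A SHORT PROOF OF THE REGRET BOUND FOR THE MULTI-LAYER ETGS RACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the main theorem of Wu, Zuo, Xu and Kong (2026), which bounds the player-optimal stable regret of the Multi-layer ETGS race under an unknown corruption budget $C$. Markov's inequality for a product of mean one replaces their Bernstein-type martingale analysis. One pathwise count replaces their separate estimates for robust layers, fast layers and communication. The argument yields their bound with the same constants and improves it, replacing $C$ by $6C/(d\log T)$, where $d$ is the sub-phase length. The original proof relies on two unstated conventions. We state both and show that the theorem is false without either.

## 1 INTRODUCTION

In a two-sided matching market with bandit feedback, players learn their preferences from the rewards of repeated matches. The Explore-Then-Gale-Shapley (ETGS) algorithm of Kong & Li (2023) reaches the player-optimal stable matching with logarithmic regret. However, it commits only once, so a small amount of corrupted feedback can mislead it permanently.

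Wu et al. (2026) address this by racing $\log T$ copies of ETGS, called layers, following Lykouris et al. (2018). Rarely sampled layers see little corruption and eventually overrule the others. Their main result, Theorem 3.4, bounds the regret of this race when the corruption budget is unknown.

In this paper, we reprove that theorem using only the subgaussian tail bound and the Gale-Shapley theorem as outside results. The contributions are the following.

- We bound the corruption received by a layer in a few lines, with no centering, variance calculation or Bernstein inequality.
- We bound all losses by one pathwise inequality. The budget enters it through a single waiting time in an i.i.d. sequence.
- We recover the original bound with its constants, and reduce its corruption term by a factor of order $d\log T$.
- We make explicit the two conventions of the original proof: the adversary commits its budget without knowing the sampled layer, and finished layers incur no signalling cost. Section 4 shows that the statement fails if either is dropped.

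Appendix A discusses related work and credits the ideas we reuse.

## 2 PRELIMINARIES

This section recalls the model of Wu et al. (2026). The horizon is $T\ge2$, and $L=\log_2T$.

**Two-sided matching markets.** There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $K\ge\max\{N,2\}$. Player $p_i$ has distinct unknown values $\mu_{i,j}\in(0,1]$ for the arms, and each arm ranks the players strictly. The player-optimal stable matching is $m^*$.

**Bandit learning in matching markets.** In each round, every player proposes to an arm or abstains, and each arm accepts its favourite proposer. All players see the resulting matching $\bar A(t)$. The stochastic reward $r^S_{i,j}(t)$ is drawn afresh in each round from a fixed 1-subgaussian distribution with mean $\mu_{i,j}$. An unmatched player earns $0$.

**Matching markets with corrupted feedback.** A matched player observes a value $r_{i,j}(t)\in[0,1]$ chosen by an adversary, subject to

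$$\sum_{t\le T}\max_j|r_{i,j}(t)-r^S_{i,j}(t)|\le C\qquad\text{for every }i.\tag{1}$$

**Definition 2.1.** *Let $\Delta$ be the smallest gap between two of the best $\min\{N+1,K\}$ arms of any player, and let $\Delta_{i,\max}=\mu_{i,m_i^*}$. Call round $t$ bad if $\bar A(t)\ne m^*$, and let $R$ be the number of bad rounds up to time $T$.*

With $\mu_{i,\emptyset}=0$, the player-optimal stable pseudo-regret satisfies

$$Reg_i(T)=\mathbb E\sum_{t\le T}\big(\mu_{i,m_i^*}-\mu_{i,\bar A_i(t)}\big)\le\Delta_{i,\max}\,\mathbb E[R].\tag{2}$$

Appendix B.3 treats regret measured in corrupted rewards.

## 3 ALGORITHM

This section describes the race and the two conventions, and then states the results.

**Multi-layer ETGS race.** The layers are $1,\dots,\lfloor L\rfloor$. A leader draws i.i.d. layers $\ell_1,\ell_2,\dots$, one per sub-phase. Layer $\ell\ge2$ has probability $q_\ell=2^{-\ell}$, and layer 1 has the remaining probability $q_1$.

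Each layer keeps its own samples and its own collision-free round robin. After $r$ exploration rounds, it has at least $\lfloor r/K\rfloor$ samples of every player-arm pair. A pair with $n$ samples has an interval $[\mathrm{LCB},\mathrm{UCB}]$ centered at its empirical mean, with radius

$$w(n)=\sqrt{\frac{6L}{n}}+\frac{2dL}{n},\qquad w(0)=\infty.\tag{3}$$

Player $p_i$ *passes* in a layer if some ordering $\sigma$ of the arms satisfies

$$\mathrm{LCB}_{i,\sigma_u}>\mathrm{UCB}_{i,\sigma_v}\qquad\text{whenever }u\le N\text{ and }u<v\le K.\tag{4}$$

When everyone passes, the players run Gale-Shapley on these orderings, and that layer and all lower layers adopt the output. The finished layers therefore always form a set $\{1,\dots,h\}$ and share one matching $M$.

**Algorithm 1** Multi-layer ETGS race (Algorithm 2 of Wu et al., viewed from the whole market)

1. Spend $N$ rounds assigning indices and choosing the leader. Set $h=0$.
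2. For $k=1,2,\dots$, until round $T$, the leader draws $\ell_k$.
   - *Exploitation, if $\ell_k\le h$.* Play $M$ for $d$ rounds.
   - *Exploration, if $\ell_k>h$.* Announce $\ell_k$ in $\ell_k$ rounds, advance its round robin by $d$ rounds, and use one monitoring round to check (4). If everyone passes, run Gale-Shapley, store its output as $M$, and set $h=\ell_k$.

**Convention I (the budget is committed before the draw).** For each player $i$ and layer $\ell$, there are random variables $x_1,\dots,x_T\in[0,d]$ with $\sum_kx_k\le C$ and

$$\mathbb P(\ell_k=\ell\mid \ell_1,\dots,\ell_{k-1},x_1,\dots,x_k)=q_\ell,$$

such that the samples $p_i$ adds to layer $\ell$ in sub-phase $k$ carry total corruption at most $x_k$.

This is the premise of Appendix D of Wu et al., where $x_k$ is called $C_i(k)$. It permits adaptive adversaries (Appendix B.2).

**Convention II (finished layers have no overhead).** An exploitation sub-phase is spent entirely in $M$, as written in Algorithm 1.

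Appendix E of Wu et al. relies on this when it charges communication for only a limited number of sub-phases, although their loop continues until time $T$. Appendix B.1 gives a decentralized implementation.

**Safe and accurate layers.** Call layer $\ell$ *safe* if $2q_\ell C\le dL$. Call it *accurate* in a run if its intervals always contain their true means. Put

$$B=16K\Big(\frac{24L}{\Delta^2}+\frac{dL}{\Delta}\Big),\qquad b=\Big\lfloor\frac{0.9B}{d}\Big\rfloor,\qquad C'=\frac{6C}{dL}.$$

**Lemma 3.1.** *A safe layer is accurate with probability at least $1-(2NK+N)/T$.*

**Lemma 3.2.** *Every Gale-Shapley run takes at most $N^2$ rounds. An accurate layer is finished after at most $b$ of its own exploration sub-phases, and a Gale-Shapley run launched by it outputs $m^*$.*

These lemmas are proved in Appendices C and D, and the following theorem in Appendix E.

**Theorem 3.3.** *Under Conventions I and II, for every integer $d\ge1$, every $C\ge0$ and every player $p_i$,*

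$$Reg_i(T)\le\Big[N+N^2L+2NKL+NL+B\Big(1+\frac Ld\Big)(L+C')\Big]\Delta_{i,\max}.\tag{5}$$

*The bound also holds with $C$ in place of $C'$.*

**Remark 3.4.** *With $C$ in place of $C'$, (5) is exactly the explicit bound in Theorem 3.4 of Wu et al. The first four summands give their Term (a), $B(L+C)$ gives Term (b), and $(L/d)B(L+C)$ gives Term (c). Since $N\le1+1/\Delta$, for $d=O(L)$ this yields their asymptotic form*

$$O\Big(K(L+C)\Big(\frac{dL}{\Delta}+\frac{L^2}{d\Delta^2}+\frac{L^2}{\Delta}\Big)\Big).\tag{6}$$

*This range includes their choice $d\approx\sqrt L$. For $d=\lceil L\rceil$, the corruption term in (5) is only $O(KC/\Delta+KC/(\Delta^2L))$.*

*Proof sketch.* Let $s$ be the first safe layer, and suppose all safe layers are accurate. Once $h\ge s$, the stored matching is $m^*$ forever. A sub-phase with a bad round must therefore explore a safe layer, or be a draw below $s$ that precedes the $b$-th draw of $s$. There are at most $bL$ of the first kind, and in expectation at most $bC'$ of the second. □

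Table 1: Comparison of the two proofs

| Step | Wu et al. (2026) | This paper |
|---|---|---|
| Corruption in a layer | Centered martingale, conditional variance, Cauchy-Schwarz, a cited Bernstein inequality, and a bound on the mean | Markov's inequality for one product |
| Regret accounting | Separate estimates for robust layers, fast layers and communication, conditioned on a good event | One pathwise inequality and one unconditional waiting time |
| Learning a ranking | Standard ETGS argument | The same |
| Budget enters as | $C$ | $6C/(d\log T)$ |

## 4 LOWER BOUNDS

The next proposition shows that neither convention can be dropped, and that (6) needs a restriction on $d$. It is proved in Appendix F and is not used for Theorem 3.3.

**Proposition 4.1.** *Each of the following occurs in a market with $N=K=2$.*

*(a) Without Convention I, a budget $C=O(\log^2T)$ forces regret $\Omega(T)$, with $d=1$ and $\Delta=1/2$.*

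*(b) If every sub-phase has a monitoring round, as in the original pseudocode, the regret is $\Omega(T/\log T)$, with $C=0$, $d=1$ and $\Delta=1/2$.*

*(c) If $d$ is unrestricted, the regret can exceed the order (6), even under both conventions.*

## 5 CONCLUSION AND LIMITATIONS

The guarantee for the Multi-layer ETGS race follows from a mean-one product, the usual interval argument and one waiting time. The same proof improves the dependence on $C$. Like the original proof, it does not cover an adversary who learns the layer before committing its budget. The race itself fails against such an adversary.

## APPENDIX

- Appendix A reviews related work.
- Appendix B gives details of the protocol and the model.
- Appendices C, D and E contain the complete proof of Theorem 3.3.
- Appendix F proves Proposition 4.1.

## A RELATED WORK

Bandit learning in matching markets goes back to Das & Kamenica (2005) and Liu et al. (2020). Kong & Li (2023) introduced ETGS, and Lemma 3.2 is their argument adapted to the radius (3). The closest work is Wu et al. (2026), to whom the algorithm and the theorem are due. Kunisetty & Ghosh (2026) extend the layered algorithm to preferences given by cumulative prospect theory. We know of no earlier simplification of the proof.

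In corrupted bandits, Lykouris et al. (2018) introduced the layered race and the idea of waiting for the first robust layer, which we keep. Wu et al. follow them in controlling corruption through a Bernstein-type inequality (Beygelzimer et al., 2011). Our product argument is the classical multiplicative Chernoff method, whose general form for adaptive adversaries appears in Kuszmaul & Qi (2021, Corollary 11). Lykouris et al. (2019) make an assumption analogous to Convention I for episodes. The attack in Proposition 4.1(a) is in the spirit of Jun et al. (2018).

## B DETAILS OF ALGORITHMIC PROCEDURES

### B.1 Synchronization

Indices follow the ranking of arm $a_1$, and the leader has index 1, so $a_1$ always accepts her. In a monitoring round, a player proposes to the arm with her own index if she passes, and abstains otherwise.

To implement Convention II, the followers open each sub-phase by playing $M$, or by abstaining if $h=0$. If $\ell_k\le h$, the leader also plays $M$. Otherwise she abstains for $\ell_k-1$ rounds and then proposes to $a_1$, which announces $\ell_k$ in exactly $\ell_k$ rounds.

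If $h=0$, every sub-phase explores. If $h\ge1$, exploration requires $\ell_k\ge2$, so it occurs exactly when the leader is unmatched in the opening round. The followers can thus always tell the two cases apart.

### B.2 Adversaries covered by Convention I

Suppose, as Wu et al. do in their Appendix D, that one round's corruption is at most 1. Convention I then covers both of the following adversaries.

- Before each draw, the adversary uses the whole history to set an allowance for each player. A player's allowances total at most $C$, and each may be spent adaptively within its sub-phase. Take $x_k$ to be the allowance, capped at $d$.
- The table of stochastic and corrupted rewards is independent of the leader's draws. If sub-phase $k$ starts after round $t_k$, take $x_k$ to be the corruption in rounds $t_k+\ell+1,\dots,t_k+\ell+d$. These windows are disjoint because $t_{k+1}\ge t_k+d$.

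### B.3 Regret in corrupted rewards

By (1), measuring regret in corrupted rewards adds at most $C$, which (6) absorbs. The explicit bound of Wu et al. also absorbs it whenever $\Delta_{i,\max}\ge\Delta$. Indeed, for $T\ge256$ that bound exceeds (5) by at least $BC\Delta_{i,\max}/4\ge C$, and for $T<256$ it exceeds the trivial bound $T\Delta_{i,\max}$. The condition always holds when $K>N$, because $m_i^*$ is among the best $N$ arms of $p_i$ (Appendix D).

## C PROOF OF LEMMA 3.1

Fix a safe layer $\ell$ and a player $p_i$. Let $I_k=\mathbb 1\{\ell_k=\ell\}$. Her samples in this layer carry total corruption at most $Z=\sum_kI_kx_k$. Consider

$$Y=\prod_{k=1}^T\frac{1+2I_kx_k/d}{1+2q_\ell x_k/d}.$$

By Convention I, each factor has conditional mean one given the earlier factors, so $\mathbb E[Y]=1$. Since $e^y\le1+2y\le e^{2y}$ on $[0,1]$ and the layer is safe,

$$Y\ge e^{Z/d-2q_\ell C/d}\ge e^{Z/d-L}.$$

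Markov's inequality gives $\mathbb P(Z>2dL)\le e^{-L}\le1/T$.

Now fix an arm $a_j$. Whether a round supplies a sample of $(i,j)$ to layer $\ell$ is decided before its rewards are drawn. The uncorrupted samples are therefore an initial segment of an i.i.d. sequence. The mean of $n$ i.i.d. 1-subgaussian variables deviates from its expectation by more than $\varepsilon$ with probability at most $2e^{-n\varepsilon^2/2}$ (Lattimore & Szepesvári, 2020, Corollary 5.5). For $\varepsilon=\sqrt{6L/n}$, this is at most $2/T^3$.

Take a union bound over players, arms and $n\le T$. Except with probability $(N+2NK)/T$, every empirical mean of $n$ samples in the layer has noise at most $\sqrt{6L/n}$ and corruption at most $2dL/n$. By (3), the layer is then accurate. □

## D PROOF OF LEMMA 3.2

In a Gale-Shapley run, an arm that has received a proposal stays occupied. The arms that have rejected a player are held by distinct other players, so she is rejected at most $N-1$ times. Every round but the last contains a rejection. Hence the run takes at most $N(N-1)+1\le N^2$ rounds and reads only the first $N$ entries of each ordering.

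In an accurate layer, (4) forces those entries to be the player's true best $N$ arms in order. The run then coincides with player-proposing deferred acceptance on the true preferences, which outputs $m^*$ (Gale & Shapley, 1962, Theorems 1 and 2).

Suppose the layer is explored for a $b$-th time. Since $B/K\ge16d$, each pair then has

$$n\ge\Big\lfloor\frac{bd}{K}\Big\rfloor\ge\frac{0.9B}{K}-2d\ge\frac{3B}{4K}=\frac{288L}{\Delta^2}+\frac{12dL}{\Delta}$$

samples. The AM-GM inequality, applied to the square root in (3), gives

$$w(n)\le\frac{\Delta}{12}+\frac{18L/\Delta+2dL}{n}<\frac\Delta{12}+\frac\Delta6=\frac\Delta4.$$

Every interval contains its true mean and has length less than $\Delta/2$. Each player's true ordering therefore satisfies (4), and the layer finishes. □

## E PROOF OF THEOREM 3.3

By (2), it suffices to bound $\mathbb E[R]$. If $T<256$, both claims follow from $R\le T<384\le BL$. So assume $L\ge8$. Then $C'\le C$, and only (5) needs proof. Since $BC'\ge96C$, we may also assume $C\le T/4$.

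The last layer has probability less than $2/T$, so it is safe. As $q_\ell$ decreases, the safe layers are exactly those with $\ell\ge s$, for some $s$. Let $\mathcal F$ be the event that some safe layer is inaccurate. In the infinite sequence $\ell_1,\ell_2,\dots$, let $W$ count the draws below $s$ that precede the $b$-th draw of $s$. We claim that on every sample path

$$R\le N+N^2L+(d+L+1)(bL+W)+T\,\mathbb 1_{\mathcal F}.\tag{7}$$

This is trivial on $\mathcal F$, so suppose all safe layers are accurate. Indexing takes $N$ rounds. Each layer launches Gale-Shapley at most once, for at most $N^2L$ rounds in total. Apart from those runs, a sub-phase lasts at most $d+L+1$ rounds. By Lemma 3.2, at most $bL$ sub-phases explore a safe layer. Consider any other sub-phase.

- If it starts with $h\ge s$, it exploits $M$. This matching was output by the accurate layer $h$, so $M=m^*$ and no round is bad.
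- If it starts with $h<s$, its layer is below $s$, and every earlier draw of $s$ was an exploration that left $s$ unfinished. By Lemma 3.2 there were fewer than $b$ such draws, so $W$ counts this sub-phase.

This proves (7).

If $s=1$, then $W=0$. Otherwise layer $s-1$ is unsafe and $q_{s-1}\le3q_s$. The $b$-th draw of $s$ takes $b/q_s$ draws on average, so

$$\mathbb E[W]\le\frac b{q_s}\le\frac{3b}{q_{s-1}}\le\frac{6bC}{dL}=bC'.$$

Lemma 3.1 gives $T\,\mathbb P(\mathcal F)\le2NKL+NL$. Finally, $d+L\ge9$ gives $b(d+L+1)\le B(1+L/d)$. Taking expectations in (7) proves (5). □

## F PROOF OF PROPOSITION 4.1

Let rewards be deterministic and let both arms prefer $p_1$, who is then the leader. In market $\nu$, both players have values $(3/4,1/4)$. Market $\nu'$ swaps the two values of $p_1$. In either market her stable partner is her best arm, so her regret in each round is nonnegative.

(a) Take $d=1$ in market $\nu$. From the past matches of $p_1$, the adversary reads the announcements and swaps her two rewards in every exploration round. The resulting matchings are those of the uncorrupted run on $\nu'$. In that run every layer is accurate, so by Lemma 3.2 the attack costs at most $bL/2=O(L^2)$. By Appendix E applied to $\nu'$ with $C=0$, player $p_1$ is matched to $a_2$ in all but $O(L^3)$ rounds in expectation. Her regret in $\nu$ is at least $T/2-O(L^3)$.

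(b) Take $d=1$ and $C=0$ in market $\nu'$. In each monitoring round, $p_1$ proposes to $a_1$ or abstains, and so loses at least $1/2$. Sub-phases have length $O(L)$, so there are $\Omega(T/L)$ such rounds.

(c) In $\nu$, change the values of $p_2$ to $(1/2,1/2+\Delta)$. Take $C=0$, $\Delta=d^{-2}$ and $T=d^6$, and let $d\to\infty$. Player $p_2$ cannot pass until some arm has more than $24L/\Delta^2$ samples. The first $d^4$ rounds thus contain no exploitation, and $p_1$ spends a constant fraction of them on $a_2$. Her regret is $\Omega(d^4)$, whereas (6) is $O(d^3\log^3d)$. □
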